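\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{Hybrid Finite Time Parameter Estimation Under Interval Excitation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorems of Saoud, Johnson and Sanfelice for their hybrid parameter estimator. The estimator runs two gradient algorithms from a common initial value and combines them at a prescribed time. It recovers a constant parameter exactly from noise-free data if the regressor is bounded and exciting up to that time and the two adaptation rates are distinct and satisfy two inequalities. The difficulty is to show that the difference of two state transition matrices is invertible. We do so without estimating either matrix, by observing that two error trajectories with the same endpoints dissipate the same energy. One application of the Cauchy--Schwarz inequality then concludes. Piecewise constant parameters are also covered, under the original persistence of excitation and dwell time assumptions. Finally, the argument yields a weaker condition on the rates, with a best possible constant.
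\end{abstract}

\section{INTRODUCTION}

The gradient algorithm is the standard tool for estimating the parameters of a linear regression model. Its convergence is asymptotic, and an exponential rate calls for a persistently exciting regressor~\cite{narendra,tao}. Exact estimates can be obtained in finite time by adding an algebraic reconstruction step, as in the observer of~\cite{engel} and the estimators of~\cite{hartman,ortega}.

Following this idea, Saoud, Johnson and Sanfelice~\cite{sjs} study a hybrid estimator, introduced in~\cite{ss}, in which two gradient algorithms with rates $\gamma_1\neq\gamma_2$ start from the same value and are reset every $\delta$ units of time. Their main theorem~\cite[Theorem~1]{sjs} concerns noise-free data, a regressor that is bounded and exciting over $[0,\delta]$, and rates satisfying (\ref{eq:c1})--(\ref{eq:c2}) below. It bounds the estimation error in terms of its initial value and states that a constant parameter is found exactly at time $\delta$. A companion result~\cite[Theorem~2]{sjs} treats piecewise constant parameters under persistence of excitation and a dwell time condition. The substance of both results is that the reset is well defined, namely, that the state transition matrices $\Phi_1$ and $\Phi_2$ of the two algorithms have an invertible difference.

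This paper proves both theorems, under their original hypotheses, by a different argument for invertibility. A vector in the kernel of $\Phi_1-\Phi_2$ generates two error trajectories that start together and end together. They therefore dissipate the same energy, which for the output errors $e_1$ and $e_2$ gives the $L^2$ identity
\[
\|\gamma_1e_1-\gamma_2e_2\|=\sqrt{\gamma_1\gamma_2}\,\|e_1-e_2\|.
\]
The signal on the left is the one that drives the two trajectories apart, so the Cauchy--Schwarz inequality bounds $\|e_1-e_2\|$ by a multiple of itself. Under the hypotheses of~\cite{sjs} the factor is less than one. Hence $e_1=e_2$, and excitation forces the vector to be zero.

The closest work is the proof in~\cite{sjs}, which is the only one we know for two nonzero rates. It establishes a forward contraction estimate for $|\Phi_1|$ and a backward growth estimate for $|\Phi_2^{-1}|$, each by a chain of integral inequalities with a free parameter that is tuned afterwards, and combines them through a Neumann series bound~\cite[Lemmas~2 and~3]{sjs}. None of these three steps is needed here. The subsequent paper~\cite{jss} treats nonlinear plants with one estimate and a memory state, which corresponds to $\gamma_2=0$, and again uses the contraction estimate and the Neumann series bound. In that special case the question is the invertibility of $I-\Phi_1$ under interval excitation, which also underlies the estimator of~\cite{wang}. The estimates in~\cite{sjs} have a second use: they bound the reset gains for the analysis of measurement noise, which we do not revisit. As for our ingredients, the dissipation identity for a single gradient algorithm is classical~\cite{narendra,tao}, bounding a norm by a fraction of itself is the small gain argument~\cite{zames}, and the computation at the reset is taken from~\cite{sjs}. Our contribution is the comparison of the two trajectories through the identity above.

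Section~\ref{sec:2} fixes the setting, and Section~\ref{sec:3} contains the complete proofs of the two theorems. The later sections are not needed for these proofs. Section~\ref{sec:4} shows that (\ref{eq:c1})--(\ref{eq:c2}) can be replaced by $\sqrt{\gamma_1\gamma_2}\int_0^\delta|\phi|^2dt<\pi$, where $\phi$ is the regressor, and that $\pi$ cannot be increased. Section~\ref{sec:5} gives two examples.

\section{Preliminaries}
\label{sec:2}

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|z|_{\mathcal A}$ for the distance from $z$ to a set $\mathcal A$, and $\|u\|:=(\int_0^\delta|u(t)|^2dt)^{1/2}$, where $\delta>0$ is the reset period. Signals are measurable. Solutions of differential equations are locally absolutely continuous and satisfy the equation almost everywhere (a.e.).

\subsection{Linear Regression}

The measured output $y(t)\in\R$ and regressor $\phi(t)\in\R^n$ are related to the unknown parameter $\theta^*\in\R^n$ by $y(t)=\theta^{*\top}\phi(t)$. For $i\in\{1,2\}$, the gradient algorithm with rate $\gamma_i\geq0$ is
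\begin{equation}
\label{eq:grad}
\dot\theta_i=-\gamma_i\phi(\phi^\top\theta_i-y).
\end{equation}
While $\theta^*$ is constant, the error $\tilde\theta_i:=\theta_i-\theta^*$ solves
\begin{equation}
\label{eq:err}
\dot x_i=-\gamma_i\phi e_i,\qquad e_i:=\phi^\top x_i.
\end{equation}
On intervals where $\phi$ is bounded, $\Phi_i(t,s)$ denotes the state transition matrix of (\ref{eq:err}). Every solution of (\ref{eq:err}) satisfies the dissipation identity
\begin{equation}
\label{eq:diss}
\frac{d}{dt}|x_i|^2=-2\gamma_ie_i^2\leq0.
\end{equation}

\subsection{Excitation Conditions}

\begin{definition}
The regressor $\phi$ is exciting over $[\sigma,\sigma+\mu]$, with level $\eta>0$, if $\int_\sigma^{\sigma+\mu}\phi(t)\phi^\top(t)dt\geq\eta I$. It is $\mu$-persistently exciting, with level $\eta$, if this inequality holds for every $\sigma\geq0$.
\end{definition}

\subsection{Preliminaries on Hybrid Systems}

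A hybrid system flows according to $\dot z=f(z)$ in a set $C$ and jumps according to $z^+=g(z)$ from a set $D$. A solution $z$ is indexed by pairs $(t,j)\in\dom z$, where $t$ is the elapsed time and $j$ is the number of jumps so far. It is maximal if it has no proper extension. Only this terminology is needed from the theory in~\cite{gst}.

\section{Finite time convergence of the hybrid estimator}
\label{sec:3}

This section recalls the estimator of~\cite{sjs} and proves its convergence, first for constant and then for piecewise constant parameters.

\subsection{Constant Unknown Parameter}

The estimator $\mathcal H$ has state $z=(\theta_1,\theta_2,\tau_a,\tau_b,q)\in\mathcal X:=\R^n\times\R^n\times[0,\delta]\times\R_{\geq0}\times\N$, flow set $C:=\mathcal X$, jump set $D:=\{z\in\mathcal X:\tau_a=\delta\}$, and maps
\[
f(z):=\begin{bmatrix}
-\gamma_1\phi(\tau_b)(\phi^\top(\tau_b)\theta_1-y(\tau_b))\\
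-\gamma_2\phi(\tau_b)(\phi^\top(\tau_b)\theta_2-y(\tau_b))\\
1\\1\\0\end{bmatrix},\qquad
g(z):=\begin{bmatrix}
K_1(q)\theta_1+K_2(q)\theta_2\\
K_1(q)\theta_1+K_2(q)\theta_2\\
0\\ \tau_b\\ q+1\end{bmatrix},
\]
where $K_2(q):=I-K_1(q)$ and
\begin{equation}
\label{eq:K}
K_1(0):=-\Phi_2(\delta,0)\big(\Phi_1(\delta,0)-\Phi_2(\delta,0)\big)^{-1},\qquad K_1(q):=I\quad\text{for }q\geq1.
\end{equation}
Solutions start in $\mathcal X_0:=\{z\in\mathcal X:\theta_1=\theta_2,\ \tau_a=\tau_b=q=0\}$. Along them, $\tau_b=t$, $q=j$, and $t\in I_j:=[j\delta,(j+1)\delta]$. In particular, the estimates follow (\ref{eq:grad}) between jumps.

The next lemma is the core of the paper.

\begin{lemma}
\label{lem:key}
Let $\gamma_1,\gamma_2\geq0$ be distinct, and let $\phi$ be bounded and exciting over $[0,\delta]$. If
\begin{equation}
\label{eq:small}
\sqrt{\gamma_1\gamma_2}\,\|\phi\|^2<1,
\end{equation}
then $\Phi_1(\delta,0)-\Phi_2(\delta,0)$ is invertible.
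\end{lemma}

\begin{proof}
Suppose that $\Phi_1(\delta,0)v=\Phi_2(\delta,0)v$, and let $x_i(t):=\Phi_i(t,0)v$ and $e_i:=\phi^\top x_i$. Since $x_1$ and $x_2$ agree at $t=0$ and at $t=\delta$, integrating (\ref{eq:diss}) gives
\begin{equation}
\label{eq:equal}
\gamma_1\|e_1\|^2=\gamma_2\|e_2\|^2.
\end{equation}
Hence $\gamma_1^2\|e_1\|^2+\gamma_2^2\|e_2\|^2=\gamma_1\gamma_2(\|e_2\|^2+\|e_1\|^2)$. Subtracting $2\gamma_1\gamma_2\int_0^\delta e_1e_2\,dt$ from both sides, we get
\begin{equation}
\label{eq:identity}
\|\gamma_1e_1-\gamma_2e_2\|^2=\gamma_1\gamma_2\|e_1-e_2\|^2.
\end{equation}
By (\ref{eq:err}), $e_1(t)-e_2(t)=-\phi^\top(t)\int_0^t\phi\,(\gamma_1e_1-\gamma_2e_2)\,ds$. The Cauchy--Schwarz inequality and (\ref{eq:identity}) then give
\begin{equation}
\label{eq:loop}
\|e_1-e_2\|\leq\|\phi\|^2\,\|\gamma_1e_1-\gamma_2e_2\|=\sqrt{\gamma_1\gamma_2}\,\|\phi\|^2\,\|e_1-e_2\|.
\end{equation}
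By (\ref{eq:small}), $e_1=e_2$ a.e. As $\gamma_1\neq\gamma_2$, (\ref{eq:equal}) now forces $e_1=0$ a.e. Thus $x_1\equiv v$ by (\ref{eq:err}), so $\phi^\top v=0$ a.e., and excitation gives $v=0$.
\end{proof}

The hypotheses of~\cite[Proposition~1]{sjs} are a special case of those of Lemma~\ref{lem:key}, as we now check.

\begin{proposition}
\label{pro:1}
Let $\gamma_1,\gamma_2\geq0$ be distinct. Let $\phi$ be exciting over $[0,\delta]$ with level $\eta$, let $|\phi|\leq\phi_M$ on $[0,\delta]$, and assume that
\begin{gather}
0\leq\phi_M^2\gamma_2\delta<1,\label{eq:c1}\\
0<\left(1-\frac{2\eta\gamma_1}{(1+\phi_M^2\gamma_1\delta)^2}\right)\left(1+\frac{2\gamma_2\phi_M^2\delta}{(1-\phi_M^2\gamma_2\delta)^2}\right)<1.\label{eq:c2}
\end{gather}
Then (\ref{eq:small}) holds, and so the gains in (\ref{eq:K}) are well defined.
\end{proposition}

\begin{proof}
Let $a:=\phi_M^2\gamma_1\delta$ and $b:=\phi_M^2\gamma_2\delta<1$. Since $\eta\leq\|\phi\|^2\leq\phi_M^2\delta$, we have $\eta\gamma_1\leq a$, and (\ref{eq:c2}) gives
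\[
1>\frac{1+a^2}{(1+a)^2}\cdot\frac{1+b^2}{(1-b)^2}\geq\frac{a^2}{(1+a)^2(1-b)^2}.
\]
Thus $a<(1+a)(1-b)$, that is, $ab<1-b$. Therefore $\gamma_1\gamma_2\|\phi\|^4\leq ab<1$.
\end{proof}

We can now prove~\cite[Theorem~1]{sjs}, with $\mathcal A:=\{z\in\mathcal X:\theta_1=\theta_2=\theta^*\}$. That theorem asserts the bound $|z(t,j)|_{\mathcal A}\leq\alpha(|z(0,0)|_{\mathcal A})$ for some function $\alpha$ of class $\mathcal K_\infty$. The identity function will do.

\begin{theorem}
\label{thm:1}
Let $\theta^*$ be constant, and let the hypotheses of Proposition~\ref{pro:1} hold. Then every maximal solution $z$ to $\mathcal H$ from $\mathcal X_0$ satisfies $|z(t,j)|_{\mathcal A}\leq|z(0,0)|_{\mathcal A}$ on $\dom z$, and $\theta_1(t,j)=\theta_2(t,j)=\theta^*$ whenever $(t,j)\in\dom z$, $t\geq\delta$ and $j\geq1$.
\end{theorem}

\begin{proof}
By (\ref{eq:diss}), $|z|_{\mathcal A}^2=|\tilde\theta_1|^2+|\tilde\theta_2|^2$ does not increase during flows. Let $v$ be the common initial error, and abbreviate $\Phi_i=\Phi_i(\delta,0)$ and $K_i=K_i(0)$. Since $K_1+K_2=I$, the first jump gives
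\begin{equation}
\label{eq:reset}
\tilde\theta_i(\delta,1)=K_1\Phi_1v+K_2\Phi_2v=K_1(\Phi_1-\Phi_2)v+\Phi_2v=0.
\end{equation}
Later jumps leave equal estimates unchanged. Hence $|z(t,j)|_{\mathcal A}=0$ for all $j\geq1$, and both claims follow.
\end{proof}

\subsection{Piecewise Constant Unknown Parameter}

To track a parameter that changes, the estimator of~\cite{sjs} repeats the reconstruction at each jump. The gains (\ref{eq:K}) are replaced, for every $q\in\N$, by $K_2(q):=I-K_1(q)$ and
\begin{equation}
\label{eq:Kq}
K_1(q):=-\Phi_2((q+1)\delta,q\delta)\big(\Phi_1((q+1)\delta,q\delta)-\Phi_2((q+1)\delta,q\delta)\big)^{-1}.
\end{equation}

\begin{proposition}
\label{pro:2}
Let $\gamma_1,\gamma_2\geq0$ be distinct. Let $\phi$ be $\mu$-persistently exciting with level $\eta$, where $0<\mu\leq\delta$, let $|\phi|\leq\phi_M$ on $\R_{\geq0}$, and assume (\ref{eq:c1})--(\ref{eq:c2}). Then the gains in (\ref{eq:Kq}) are well defined.
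\end{proposition}

\begin{proof}
Apply Proposition~\ref{pro:1} to $t\mapsto\phi(q\delta+t)$, which is exciting over $[0,\delta]$ with level $\eta$.
\end{proof}

The following result is~\cite[Theorem~2]{sjs}. We make explicit that the jump index on the interval $I_j'$ is either $j$ or $j+1$, as it is in the proof given there.

\begin{theorem}
\label{thm:2}
Let the hypotheses of Proposition~\ref{pro:2} hold. Let $\theta^*$ be constant on each interval $[d_k,d_{k+1})$, $k\in\N$, where $d_0=0$ and $d_{k+1}-d_k>2\delta$. Let $z$ be a maximal solution from $\mathcal X_0$ to $\mathcal H$ with the gains (\ref{eq:Kq}). Then, for each $j\geq1$, there are $\ell\in\{j,j+1\}$ and an interval $I_j'\subseteq I_\ell$ with nonempty interior such that $\theta_1(t,\ell)=\theta_2(t,\ell)=\theta^*(t)$ for all $t\in I_j'$.
\end{theorem}

\begin{proof}
The equations (\ref{eq:grad}) are affine with locally bounded coefficients, so $z$ is defined on every $I_j\times\{j\}$. The interval $((j-1)\delta,(j+1)\delta]$ contains at most one of the times $d_k$. Hence, for some $\ell\in\{j,j+1\}$, the interval $((\ell-1)\delta,\ell\delta]$ contains none, and $I_{\ell-1}\subset[d_k,d_{k+1})$ for some $k$. The two estimates agree at the start of $I_{\ell-1}$, by the definitions of $g$ and $\mathcal X_0$. The computation (\ref{eq:reset}), applied on $I_{\ell-1}$, thus gives $\tilde\theta_i(\ell\delta,\ell)=0$. By (\ref{eq:diss}), both errors remain zero on $I_j':=I_\ell\cap[d_k,d_{k+1})$, which has nonempty interior because $d_k<\ell\delta<d_{k+1}$.
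\end{proof}

\section{A sharp condition on the adaptation rates}
\label{sec:4}

In this section, we find the best constant in (\ref{eq:small}). The inequality in (\ref{eq:loop}) uses only that $x_1-x_2$ vanishes at $t=0$. Using also that it vanishes at $t=\delta$ gains a factor $\pi$.

\begin{proposition}
\label{pro:pi}
Lemma~\ref{lem:key} remains true when (\ref{eq:small}) is replaced by
\begin{equation}
\label{eq:pi}
\sqrt{\gamma_1\gamma_2}\,\|\phi\|^2<\pi.
\end{equation}
It becomes false, already for $n=2$, if $\pi$ is replaced by any larger constant.
\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem:key}, let $\xi:=x_1-x_2$ and $u:=\gamma_1e_1-\gamma_2e_2$, so that $\dot\xi=-\phi u$ and $\xi(0)=\xi(\delta)=0$. For $\varepsilon>0$, let $w:=|\phi|^2+\varepsilon$. The change of time $t\mapsto\int_0^tw(s)\,ds$ is bi-Lipschitz from $[0,\delta]$ onto $[0,T]$, where $T:=\|\phi\|^2+\varepsilon\delta$. Applying Wirtinger's inequality (Lemma~\ref{lem:wirt} in the Appendix) to $\xi$ in the new time, we obtain
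\[
\|e_1-e_2\|^2\leq\int_0^\delta w|\xi|^2dt\leq\frac{T^2}{\pi^2}\int_0^\delta\frac{|\dot\xi|^2}{w}\,dt\leq\frac{T^2}{\pi^2}\|u\|^2.
\]
Letting $\varepsilon\to0$ gives (\ref{eq:loop}) with $\|\phi\|^2/\pi$ in place of $\|\phi\|^2$. The rest of that proof is unchanged.

For the second claim, take $\delta=\pi$, $\gamma_2=1/2$ and $\phi(t)=(1,\varepsilon\sin t)$, which is exciting over $[0,\pi]$ for every $\varepsilon>0$. Let $h_i:=\gamma_i/(1+\gamma_i^2)$ and $m_i:=1+\exp(-\pi\gamma_i)$. With the matrix $M$ of Lemma~\ref{lem:limit} in the Appendix,
\begin{align*}
\lim_{\varepsilon\to0}\varepsilon^{-2}\det\big(\Phi_1(\pi,0)-\Phi_2(\pi,0)\big)&=\det\big(M(\gamma_1)-M(\gamma_2)\big)\\
&=(h_1-h_2)\Big(\frac\pi2(m_2-m_1)-m_1m_2(h_1-h_2)\Big).
\end{align*}
At $\gamma_1=2$, the first factor changes sign and the second is positive. Fix a small $r>0$. For all sufficiently small $\varepsilon$, the determinant of $\Phi_1(\pi,0)-\Phi_2(\pi,0)$ has opposite signs at $\gamma_1=2-r$ and $\gamma_1=2+r$. By continuity, it vanishes at some $\gamma_1$ between them. For this rate, $\gamma_1\neq\gamma_2$ and $\sqrt{\gamma_1\gamma_2}\,\|\phi\|^2\leq\pi\sqrt{1+r/2}\,(1+\varepsilon^2/2)$, and this bound can be made arbitrarily close to $\pi$.
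\end{proof}

\begin{remark}
\label{rem:pi}
The proofs of Theorems~\ref{thm:1} and~\ref{thm:2} use (\ref{eq:c1})--(\ref{eq:c2}) only to know that the gains exist. With the other hypotheses unchanged, these two inequalities can therefore be replaced by (\ref{eq:pi}) in Theorem~\ref{thm:1}, and by $\sqrt{\gamma_1\gamma_2}\int_{I_j}|\phi|^2dt<\pi$ for all $j\in\N$ in Theorem~\ref{thm:2}. The new conditions are symmetric in the two rates and do not involve the excitation level $\eta$.
\end{remark}

\section{Examples}
\label{sec:5}

\subsection{Rates Outside the Original Conditions}

The first simulation in~\cite[Section~V]{sjs} uses $\delta=1$, $\gamma_1=0.05$, $\gamma_2=0.5$ and $\phi(t)=(4,4\exp(-10t))$ on $[0,1]$. Here $\phi_M^2\geq32$, so (\ref{eq:c1}) fails, even if the two rates are exchanged. However, $\phi$ is exciting over $[0,1]$ and $\|\phi\|^2<16.8$, so that $\sqrt{\gamma_1\gamma_2}\,\|\phi\|^2<2.66<\pi$. By Remark~\ref{rem:pi}, the exact convergence observed there in the noise-free case is guaranteed.

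\subsection{Distinct Rates and Excitation Do Not Suffice}

Let $\delta=3$, $\gamma_1=\ln5$ and $\gamma_2=\ln7$. Let $\phi=(1,0)$ on $[0,1)\cup[2,3]$ and $\phi=(1,1)/\sqrt2$ on $[1,2)$, which is exciting over $[0,3]$. Over each unit interval, (\ref{eq:err}) preserves the component of $x_i$ orthogonal to $\phi$, and divides the component along $\phi$ by $5$ if $i=1$ and by $7$ if $i=2$. Starting from $(35,23)$, the values at $t=0,1,2,3$ are
\begin{align*}
x_1&:\quad(35,23),\quad(7,23),\quad(-5,11),\quad(-1,11),\\
x_2&:\quad(35,23),\quad(5,23),\quad(-7,11),\quad(-1,11).
\end{align*}
Thus $\Phi_1(3,0)-\Phi_2(3,0)$ is singular, and the gains (\ref{eq:K}) do not exist.

\section{Conclusion}

The two convergence theorems of~\cite{sjs} were derived, under their original hypotheses, from the dissipation identity of the gradient algorithm and the Cauchy--Schwarz inequality. No estimate of a state transition matrix was needed. With Wirtinger's inequality, the same argument shows that for distinct rates and a bounded exciting regressor the reset is well defined whenever $\sqrt{\gamma_1\gamma_2}\int_0^\delta|\phi|^2dt<\pi$. The constant $\pi$ is best possible.

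\section{Appendix: Auxiliary results}

The two results below are used only in Proposition~\ref{pro:pi}. The first is Wirtinger's inequality~\cite[Section~7.7]{hlp}, rescaled and applied to each component.

\begin{lemma}
\label{lem:wirt}
If $\xi:[0,T]\to\R^n$ is Lipschitz and $\xi(0)=\xi(T)=0$, then $\int_0^T|\xi|^2ds\leq(T/\pi)^2\int_0^T|\xi'|^2ds$.
\end{lemma}

\begin{lemma}
\label{lem:limit}
Let $\gamma>0$, $h:=\gamma/(1+\gamma^2)$ and $m:=1+\exp(-\pi\gamma)$. For $\varepsilon>0$, let $S:=\operatorname{diag}(1,\varepsilon)$, and let $\Phi$ be the state transition matrix of $\dot x=-\gamma\phi\phi^\top x$ with $\phi(t)=(1,\varepsilon\sin t)$. Then
\[
\lim_{\varepsilon\to0}S^{-1}\big(\Phi(\pi,0)-I\big)S^{-1}=M(\gamma):=\begin{bmatrix}m-2&-hm\\-hm&h^2m-\pi h/2\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Given $c\in\R^2$, let $x(t):=\Phi(t,0)S^{-1}c$, $e:=\phi^\top x$ and $p:=Sx$. Integrating $\dot x=-\gamma\phi e$ gives
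\begin{equation}
\label{eq:app}
S^{-1}\big(\Phi(\pi,0)-I\big)S^{-1}c=-\gamma\int_0^\pi\begin{bmatrix}1\\ \sin t\end{bmatrix}e(t)\,dt.
\end{equation}
Moreover, $e=p_1+p_2\sin t$, $\dot p_1=-\gamma e$, $\dot p_2=-\varepsilon^2\gamma e\sin t$ and $p(0)=c$. This linear system for $p$ depends continuously on $\varepsilon$, including at $\varepsilon=0$, where $p_2\equiv c_2$. Hence $e$ converges uniformly on $[0,\pi]$ to the solution of $\dot{\bar e}=-\gamma\bar e+c_2\cos t$ with $\bar e(0)=c_1$, namely,
\[
\bar e(t)=c_1\exp(-\gamma t)+c_2\,\frac{\gamma\cos t+\sin t-\gamma\exp(-\gamma t)}{1+\gamma^2}.
\]
Since $\gamma\int_0^\pi\exp(-\gamma t)\,dt=2-m$ and $\gamma\int_0^\pi\exp(-\gamma t)\sin t\,dt=hm$, the right-hand side of (\ref{eq:app}) tends to $M(\gamma)c$.
\end{proof}

\end{document}
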